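\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\ho}{h_{\rm opt}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Optimal Kernel Density Estimators Are Glassy\\ for Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel density estimator built from $n=e^{\alpha d}$ points in dimension $d$ has a glass transition: below a critical bandwidth, a few data points carry the estimate. Biroli and M\'ezard found that for Gaussian data the bandwidth minimizing the Kullback--Leibler divergence lies on the glassy side. We prove this for every $\alpha>0$ and all log-concave densities with a nondegenerate large-$d$ scaling, including all isotropic ones. At the optimum the participation ratio is at least $e^{-4\alpha}/9$, which is sharp within a factor $9$. Moreover, a sample from the optimal Gaussian-kernel estimator identifies the data point that produced it. We also prove a finite-size bound, valid for every log-concave density and all $n$ and $d$, whose exponent is the classical $4/(d+4)$. The main ingredient is a new inequality: the divergence between a log-concave density and its own heat flow increases with time, at an explicit rate. Concentration of measure cannot replace log-concavity. We construct a density with independent blocks whose optimal bandwidth lies in the central limit phase.
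\end{abstract}

\section{Introduction}

Let $\cD=\{y_1,\dots,y_n\}$ be independent samples of a density $\rho$ on $\R^d$. The kernel estimator with bandwidth $h$ is
\begin{equation}\label{eq:kde}
\hat\rho_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-y_i}h\Big).
\end{equation}
At a fresh point $x$ drawn from $\rho$, the point $y_i$ supplies a fraction $w_i$ of this sum. The participation ratio $Y_2=\sum_iw_i^2$ is the inverse of the effective number of terms. In fixed dimension, balancing squared bias against variance gives $h\asymp n^{-1/(d+4)}$ \cite{Was}. The estimator then averages about $nh^d\asymp n^{4/(d+4)}$ points, and $Y_2$ tends to zero.

Biroli and M\'ezard \cite{BM} studied the limit $d\to\infty$ with $(\log n)/d\to\alpha$. There the sum \eqref{eq:kde} is the partition function of a random energy model \cite{Der}. Its relative variance is small above a bandwidth $h_{CLT}$. Below a smaller bandwidth $h_G$ it is a glass, and $Y_2$ stays of order one. For Gaussian data they showed that the bandwidth minimizing the Kullback--Leibler (KL) divergence is below $h_G$. For other densities they reduced this conclusion to an inequality on the large deviation rate function of $|x-y|^2$, which they left as a hypothesis.

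The question is also relevant to generative modelling. A diffusion model run with the exact empirical score and stopped early samples from a Gaussian kernel estimator \cite{BBBM,LCL}, so choosing the stopping time amounts to choosing a bandwidth. Using statistical physics methods, Achilli et al.\ \cite{Ach} found in a hidden manifold model that the KL-optimal time lies in the memorization phase. Merger and Goldt \cite{MG} give a local criterion for memorization in terms of the mass of small balls. These works either compute the rate function in a model or take it as an input. To our knowledge, the phase of the optimal estimator has not been determined for any nonparametric class of densities.

We determine it for log-concave densities. This class contains Gaussians, products of exponential or logistic laws, uniform measures on convex bodies, and Gibbs measures with convex energy. We assume no symmetry, independence or smoothness. We also show that the conclusion fails in the larger class of ``pure'' densities considered in \cite{BM}.

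\section{A high-level overview}

\subsection{A simple example: the isotropic normal case}\label{sec:simple}
Take $\rho=\mathcal N(0,I)$ and a Gaussian kernel. Let $\theta\in(0,1)$ be the solution of
\begin{equation}\label{eq:theta}
\alpha=-\tfrac12\log\theta-\tfrac12\theta(1-\theta).
\end{equation}
The solution of this case in \cite{BM} can be written as
\[
h_G^2=\frac\theta{1-\theta},\qquad \ho^2\to(1-\theta^2)\,h_G^2,\qquad \E Y_2\to\theta^2\quad\text{at }h=\ho .
\]
For $\alpha=0.1$ this gives $h_G\approx1.37$, $\ho\approx1.04$ and $\E Y_2\approx0.43$.

By \eqref{eq:theta}, $\theta^2$ lies between $e^{-4\alpha-1/2}$ and $e^{-4\alpha}$. Since $n^{4/(d+4)}\to e^{4\alpha}$, the effective number of terms in the glass agrees, up to a constant factor, with the classical count. We shall show that this count is an upper bound throughout the log-concave class.

\subsection{Short overview of the main results}
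For log-concave data we prove the following.
\begin{enumerate}
\item In large dimensions, the optimal bandwidth is the nearest-neighbour distance divided by $\sqrt d$. It is strictly below $h_G$. The limiting participation ratio is at least $e^{-4\alpha}/9$, and the optimal divergence per coordinate is at least $e^{-4\alpha}/36$ (Theorem~\ref{thm:main}).
\item The optimal Gaussian-kernel estimator memorizes the database (Corollary~\ref{cor:mem}).
\item For the Gaussian kernel and all $n$ and $d$, a distance-weighted participation ratio at the optimum is at least $n^{-4/(d+4)}/100$ (Theorem~\ref{thm:finite}).
\end{enumerate}

These results have a common source. Above $h_G$, the estimator agrees with its mean $\rho*\mathcal N(0,h^2I)$ to exponential accuracy, so its error is all bias. To exclude an optimum there, one must show that less smoothing always gives less bias in the KL sense.

This is false in general. A typical point may be covered better by wide kernels placed on rare, central data points than by narrower kernels placed on typical ones. Theorem~\ref{thm:mix} builds a counterexample from this effect. For log-concave densities it cannot happen, by Theorem~\ref{thm:heat}.

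\section{General setup}
Throughout, $x,y,y_1,\dots,y_n$ are independent with density $\rho$, and $n\ge2$. All densities considered have finite moments and finite entropy $S(\rho)=-\int\rho\log\rho$. We write
\[
r=\frac{|x-y|}{\sqrt d},\qquad r_i=\frac{|x-y_i|}{\sqrt d},\qquad d_{\min}=\min_ir_i .
\]
A subscript on $\E$ indicates the variables being averaged. Without a subscript, all are averaged.

\subsection{Class of kernels}
We use the $\gamma$-kernels of \cite{BM}, with $\gamma\ge1$ fixed:
\[
K(z)=\exp\Big(d\Big[c_{\gamma,d}-\frac1{2\gamma}\Big(\frac{|z|^2}d\Big)^\gamma\Big]\Big).
\]
The constant $c_{\gamma,d}$ makes $\int K=1$. By Laplace's method, $c_{\gamma,d}\to\frac1{2\gamma}-\frac12\log(2\pi e)$. The case $\gamma=1$ is the Gaussian kernel. The weights are
\[
w_i=\frac{e^{-\ve(r_i)}}{\sum_je^{-\ve(r_j)}},\qquad \ve(r)=\frac d{2\gamma}\Big(\frac rh\Big)^{2\gamma},
\]
and the loss is
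\[
\cL(h)=\E_\cD D_{KL}(\rho\|\hat\rho_h)=-\E\log\hat\rho_h(x)-S(\rho).
\]
Since the weights decrease with distance,
\begin{equation}\label{eq:sandwich}
d_{\min}^{2\gamma}\le\sum_iw_ir_i^{2\gamma}\le\frac1n\sum_ir_i^{2\gamma}.
\end{equation}
Hence $\cL$ can be differentiated under the expectation. It tends to infinity as $h\to0$ and as $h\to\infty$. We denote by $\ho$ any minimizer. It satisfies
\begin{equation}\label{eq:stat}
\ho^{2\gamma}=\E\sum_iw_ir_i^{2\gamma}.
\end{equation}

\subsection{Class of densities}
A density is log-concave if it equals $e^{-V}$ with $V:\R^d\to\R\cup\{+\infty\}$ convex. The large-$d$ statements also require a normalization.

\begin{definition}
A sequence of densities $\rho$ on $\R^d$, with covariance matrices $\Sigma$, is \emph{regular} if
\[
\Tr\Sigma=O(d),\qquad \|\Sigma\|_{\rm op}=o(d),\qquad |S(\rho)|=O(d).
\]
\end{definition}

Thus the coordinates are of order one, no direction carries a fixed share of the variance, and the density does not degenerate. Every sequence of log-concave densities with $\Sigma=I$ is regular, because the slicing theorem \cite{KL} gives $S(\rho)\ge-Cd$.

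\subsection{Definition: the radius profile}
Let $G_x(u)=\mathbb P_y(r\le u)$. For log-concave $\rho$ and $b>0$, define $R_x(b)$ by
\[
G_x(R_x(b))=e^{-bd}.
\]

\begin{lemma}\label{lem:profile}
Every regular log-concave sequence has a subsequence along which $S(\rho)/d$ has a limit $\bar S$, and $R_x(b)\to R(b)$ in probability for every $b>0$. The function $R$ is deterministic, positive, bounded, convex and nonincreasing.
\end{lemma}

We always work along such a subsequence. Conclusions that do not involve $R$ or $\bar S$ then hold for the whole sequence. We set $R(0)=R(0+)$ and write $R'$ for the right derivative.

\section{Results}

\subsection{The bias increases along the heat flow}
Let $g_t$ be the density of $\mathcal N(0,tI)$, and put
\[
\rho_t=\rho*g_t,\qquad V_t=-\log\rho_t,\qquad \cH(t)=\int\rho V_t=S(\rho)+D_{KL}(\rho\|\rho_t).
\]
For the Gaussian kernel, $\E_\cD\hat\rho_h=\rho_{h^2}$. By the heat equation,
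\begin{equation}\label{eq:a}
a(t):=\frac{2t}d\,\cH'(t)=\frac td\int\big(\Delta V_t-|\nabla V_t|^2\big)\rho .
\end{equation}

\begin{theorem}\label{thm:heat}
For every log-concave density on $\R^d$, the function $t\mapsto D_{KL}(\rho\|\rho_t)$ is strictly increasing. More precisely, for all $t>0$,
\begin{align}
a(t)&\ge\frac{t^2}{4d}\int\|\nabla^2V_t\|_{\rm HS}^2\,\rho,\label{eq:heat1}\\
a(t)&\ge\frac19\min\big\{1,\;2\pi e\,t\,e^{-2\cH(t)/d}\big\}^2.\label{eq:heat2}
\end{align}
\end{theorem}

Other quantities are known to be monotone along the heat flow. Examples are the divergence between two measures that both evolve (see \cite{KO}) and the spectrum of a log-concave measure \cite{KP}. Here only one argument of the divergence evolves, and the statement fails without log-concavity.

\subsection{The optimal bandwidth is in the glass phase}
Following \cite{BM}, the glass phase is the set of $h$ for which the limit of $\frac1d\log\hat\rho_h(x)$ is strictly smaller than that of $\frac1d\log\E_\cD\hat\rho_h(x)$.

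\begin{theorem}\label{thm:main}
Consider a regular log-concave sequence and a $\gamma$-kernel, and let $(\log n)/d\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item We have $R'(\alpha)<0$, and
\begin{equation}\label{eq:m}
m(\alpha):=-\frac{R(\alpha)}{R'(\alpha)}\le1-\frac{e^{-4\alpha}}9 .
\end{equation}
\item The glass phase is the interval $h<h_G$, where $h_G=m(\alpha)^{-1/(2\gamma)}R(\alpha)$. Moreover $d_{\min}\to R(\alpha)$ in probability, and
\[
\ho\to R(\alpha)=m(\alpha)^{1/(2\gamma)}\,h_G<h_G .
\]
\item At $h=\ho$,
\[
\liminf_{d\to\infty}\E Y_2\ge1-m(\alpha)\ge\frac{e^{-4\alpha}}9 .
\]
If $R$ is differentiable at $\alpha$, which excludes at most countably many $\alpha$, then $\E Y_2\to1-m(\alpha)$.
\item The optimal loss per coordinate has a limit that does not depend on $\gamma$:
\[
\frac{\cL(\ho)}d\to\cE(\alpha):=\alpha+\frac12\log\big(2\pi eR(\alpha)^2\big)-\bar S .
\]
Its right derivative is $1-1/m(\alpha)$, and $\cE(\alpha)\ge e^{-4\alpha}/36$.
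\end{enumerate}
\end{theorem}

The rate function $J_1$ of \cite{BM} satisfies $J_1(R(b)^2)=b$. At points of differentiability, $2uJ_1'(u)=-m(b)$ for $u=R(b)^2$. So \eqref{eq:m} proves their hypothesis $2uJ_1'(u)>-1$ for all log-concave densities, with an explicit margin. The nearest-neighbour expression for $\cE$ was derived in \cite{BM} in the analysis of Gaussian data.

The next statement concerns a point drawn from the estimator itself. It corresponds to the collapsed regime of diffusion models \cite{BBBM}.

\begin{corollary}\label{cor:mem}
In the setting of Theorem~\ref{thm:main}, take the Gaussian kernel with $h=\ho$. Draw $z=y_I+\ho\,\xi$, where the index $I$ is uniform and $\xi\sim\mathcal N(0,I_d)$, both independent of each other and of $\cD$. Then the weight of $y_I$ in $\hat\rho_h(z)$ tends to $1$ in probability. In particular, $y_I$ is the data point nearest to $z$ with probability tending to $1$.
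\end{corollary}

\subsection{A bound for all sample sizes and dimensions}

\begin{theorem}\label{thm:finite}
Let $\rho$ be any log-concave density on $\R^d$, with $d\ge1$, and let $n\ge2$. For the Gaussian kernel at $h=\ho$,
\[
\E\sum_{i=1}^nw_i^2\Big(1+\frac{r_i^2}{h^2}\Big)\ge\frac1{100}\,n^{-4/(d+4)} .
\]
\end{theorem}

By \eqref{eq:stat}, the factor $r_i^2/h^2$ has mean one under the weights $w_i$. It accounts for rare points $x$ far from all the data, which can affect the KL-optimal bandwidth in low dimension \cite{Hall}. No condition on the covariance is needed. By a linear change of variables, the theorem therefore applies to Gaussian kernels of any fixed shape, with distances measured in the corresponding norm.

\section{Two detailed examples}

\subsection{Gaussian density}
The first example shows that \eqref{eq:m} is sharp within a factor $9$ at every $\alpha$. We have not determined the best constant.

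\begin{proposition}\label{prop:gauss}
Let $\rho=\mathcal N(0,I)$ and let $\theta$ solve \eqref{eq:theta}. For every $\gamma$-kernel, at $h=\ho$,
\[
\E Y_2\to1-m(\alpha)=\theta^2\le e^{-4\alpha}.
\]
\end{proposition}

\subsection{Independent blocks of Gaussian mixtures}
For a fixed block size $N\ge2$, and $d$ a multiple of $N$, define
\begin{equation}\label{eq:mix}
p=\Big(1-\frac1N\Big)g_1+\frac1N\,g_{1/2}\quad\text{on }\R^N,\qquad \rho=p^{\otimes d/N}.
\end{equation}
This sequence is regular, and its covariance is a multiple of the identity. It is pure in the sense of \cite{BM}: the function $\frac1d\log\E_ye^{-\lambda|x-y|^2}$ concentrates, by the law of large numbers. It even satisfies a logarithmic Sobolev inequality uniformly in $d$, because $p/g_1$ is bounded above and below.

\begin{theorem}\label{thm:mix}
For every $\alpha\ge2$ there is an $N$ with the following property. For the density \eqref{eq:mix}, the Gaussian kernel, $(\log n)/d\to\alpha$ and $h=\ho$,
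\[
\frac{\Var_\cD\hat\rho_h(x)}{(\E_\cD\hat\rho_h(x))^2}\le e^{-d/2}
\]
with probability tending to $1$, and $\E Y_2\to0$.
\end{theorem}

An exponentially small relative variance is the criterion for the central limit phase in \cite{BM}.

\section{Proofs}

\subsection{Known facts}
A measure is $\kappa$-strongly log-concave if its density times $e^{\kappa|y|^2/2}$ is log-concave. We use the following results. The constant $C$ in (F5) is universal.
\begin{itemize}
\item[(F1)] Marginals and convolutions of log-concave functions are log-concave. For a log-concave vector $U$ and $k\ge2$, one has $\E|U|^k\le C_k(\E|U|^2)^{k/2}$. These are due to Pr\'ekopa and Borell; see \cite{BGVV}.
\item[(F2)] A $\kappa$-strongly log-concave probability $\mu$ has covariance at most $I/\kappa$. If $\nu\propto e^f\mu$ is a probability and $f$ is smooth, the transport and logarithmic Sobolev inequalities \cite{BoL} give
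\[
\Big|\int y\,d\nu-\int y\,d\mu\Big|^2\le\frac2\kappa D_{KL}(\nu\|\mu)\le\frac1{\kappa^2}\int|\nabla f|^2d\nu .
\]
\item[(F3)] A $1$-strongly log-concave probability satisfies $\mu(B_\delta)\ge\Phi(\Phi^{-1}(\mu(B))+\delta)$ \cite{BaL}. Here $B_\delta$ is the $\delta$-neighbourhood of a Borel set $B$, and $\Phi$ is the normal distribution function.
\item[(F4)] A smooth positive density $f$ on $\R^d$ with finite variance satisfies Stam's inequality $\int|\nabla\log f|^2f\ge2\pi e\,d\,e^{-2S(f)/d}$; see \cite{DCT}.
\item[(F5)] A log-concave density satisfies $\sup\rho\le e^{d-S(\rho)}$ \cite{BoM}. It also satisfies $\Var_\rho f\le C_P\int|\nabla f|^2\rho$ with $C_P\le C\sqrt{\Tr\Sigma^2}$ \cite{LV}. For a regular sequence this gives $C_P=o(d)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:heat}}
Let $X\sim\rho$. Given $X=x$, let $Y$ have the law
\[
\nu_x(dy)=\frac{g_t(x-y)\rho(y)}{\rho_t(x)}\,dy .
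\]
Differentiating $\rho_t$ gives
\begin{equation}\label{eq:post}
\nabla V_t(X)=\frac{\E[X-Y\mid X]}t,\quad
\nabla^2V_t(X)=\frac It-\frac{\Cov(Y\mid X)}{t^2},\quad
a(t)=1-\frac{\E|X-Y|^2}{dt}.
\end{equation}
Together with (F1), this shows that $0\le\nabla^2V_t\le I/t$. Both inequalities of the theorem are invariant under rescaling, so we take $t=1$. Put
\[
A=d\,a(1),\qquad q=\E|\nabla V_1(X)|^2,\qquad\text{so that}\qquad A=\E\Delta V_1(X)-q .
\]

The derivative of an entropic transport cost is known to be given by a quantity conserved along the Schr\"odinger bridge \cite{CT}. We evaluate this quantity at the midpoint of the bridge from $X$ to $Y$. Seen from there, the two endpoints have laws that differ only by the factor $e^{V_1}$.

\paragraph{Step 1: the midpoint.}
Let $Z=\frac12(X+Y+\xi)$, where $\xi\sim\mathcal N(0,I)$ is independent of $(X,Y)$. The joint density of $(X,Z,Y)$ is
\begin{equation}\label{eq:joint}
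e^{V_1(x)}\rho(x)\,g_{1/2}(x-z)\,g_{1/2}(z-y)\,\rho(y).
\end{equation}
Thus $X$ and $Y$ are independent given $Z$. Define
\[
u=2\,\E[Z-Y\mid Z],\qquad v=2\,\E[Z-X\mid Z].
\]
By conditional independence and \eqref{eq:post},
\begin{align}
\E\,u\cdot v&=\E\,(\xi+X-Y)\cdot(\xi+Y-X)=d-\E|X-Y|^2=A,\label{eq:uv}\\
\E[u\mid X]&=2\,\E[Z-Y\mid X]=\nabla V_1(X).\label{eq:mart}
\end{align}

Given $Z=z$, the law of $Y$ is proportional to $e^{-|y-z|^2}\rho(y)$, which is $2$-strongly log-concave. The law of $X$ is proportional to $e^{V_1}$ times that of $Y$. By (F2) with $\kappa=2$,
\[
|u-v|^2=4\,\big|\E[X\mid Z]-\E[Y\mid Z]\big|^2\le\E\big[|\nabla V_1(X)|^2\mid Z\big].
\]
Therefore
\begin{equation}\label{eq:diff}
\E|u-v|^2\le q .
\end{equation}
Combining \eqref{eq:uv}, \eqref{eq:mart} and \eqref{eq:diff},
\begin{equation}\label{eq:pos}
2A=\E|u|^2+\E|v|^2-\E|u-v|^2\ge\E|u|^2-q=\E\Tr\Cov(u\mid X).
\end{equation}
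In particular $A\ge0$.

\paragraph{Step 2: the Hessian bound.}
Given $X=x$, the density of $Z$ is proportional to $e^{2x\cdot z-|z|^2}\rho_{1/2}(z)$. It is $2$-strongly log-concave, so its covariance is at most $I/2$. Since $u=\nabla V_{1/2}(Z)$ is a Lipschitz function of $Z$, we may differentiate \eqref{eq:mart} in $x$:
\[
\nabla\partial_iV_1(x)=2\Cov(u_i,Z\mid X=x).
\]
By Cauchy--Schwarz, the squared norm of this vector is at most $2\Var(u_i\mid X=x)$. Summing over $i$ and using \eqref{eq:pos} gives
\[
\E\|\nabla^2V_1(X)\|_{\rm HS}^2\le4A,
\]
which is \eqref{eq:heat1}. It also follows that $\E\Delta V_1(X)\le2\sqrt{dA}$.

\paragraph{Step 3: the entropy bound.}
By \eqref{eq:joint}, the density of $Z$ is
\[
f=\rho_{1/2}\cdot\big(g_{1/2}*(e^{V_1}\rho)\big).
\]
It is smooth and positive, because $V_1(x)\le|x|^2/2+O(1+|x|)$. Differentiating the two factors gives $-\nabla\log f(Z)=u+v$. Its Fisher information is therefore
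\[
\E|u+v|^2=4A+\E|u-v|^2\le4A+q=3A+\E\Delta V_1(X)\le3A+2\sqrt{dA}.
\]

Next, $S(f)\le\E V_{1/2}(Z)\le\E V_1(X)=\cH(1)$. The first difference is $D_{KL}(f\|\rho_{1/2})$. The second is the mean divergence of the law of $Z$ given $X$ from $\mathcal N(X,I/2)$. With $a=A/d$, (F4) now gives
\[
3a+2\sqrt a\ge2\pi e\,e^{-2\cH(1)/d}.
\]
If $a\ge1/9$, then \eqref{eq:heat2} holds. Otherwise the left side is at most $3\sqrt a$, and \eqref{eq:heat2} follows again. \qed

\subsection{Proofs of the results in large dimensions}

\subsubsection{Proof of Lemma~\ref{lem:profile}}
The set $\{(y,u):|x-y|\le u\sqrt d\}$ is convex. By (F1), $G_x$ is log-concave. It is absolutely continuous because $\rho$ is a density, and it is strictly increasing where $0<G_x<1$. Hence $R_x$ is well defined, convex and decreasing.

Inclusion of balls gives $|R_x(b)-R_{x'}(b)|\le|x-x'|/\sqrt d$. By (F5), $\Var R_x(b)\le C_P/d\to0$.

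A ball of radius $u\sqrt d$ has volume at most $(2\pi eu^2)^{d/2}$. So (F5) also gives
\[
R_x(b)\ge(2\pi e)^{-1/2}\,e^{S(\rho)/d-1-b}.
\]
When $bd\ge\log2$, Markov's inequality gives $R_x(b)^2\le2\E_yr^2$, whose mean is $4\Tr\Sigma/d=O(1)$. The convex functions $\E R_x(\cdot)$ therefore have a pointwise convergent subsequence, and the limit has the stated properties. \qed

\subsubsection{The two free energies}
The next lemma is the usual random energy model computation \cite{Der,BM}; see \cite{DK} for its counterpart in source coding. We include the proof because $R$ need not be smooth.

\begin{lemma}\label{lem:rem}
For every $\beta>0$, the following limits hold in $L^1$:
\begin{align}
-\frac1d\log\E_ye^{-d\beta r^{2\gamma}}&\to\min_{b\ge0}\big[b+\beta R(b)^{2\gamma}\big],\label{eq:ann}\\
-\frac1d\log\frac1n\sum_ie^{-d\beta r_i^{2\gamma}}&\to\min_{0\le b\le\alpha}\big[b+\beta R(b)^{2\gamma}\big].\label{eq:que}
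\end{align}
Also, $d_{\min}\to R(\alpha)$ in probability.
\end{lemma}

\begin{proof}
Put $b_i=-\frac1d\log G_x(r_i)$, so that $r_i=R_x(b_i)$. Given $x$, the $b_i$ are independent and $\mathbb P(b_i\ge b)=e^{-bd}$. Thus $\max_ib_i\to\alpha$ in probability, which proves the last claim.

Fix $0<b<\alpha$. With probability tending to one, at least $\frac12ne^{-bd}$ indices have $b_i\ge b$. Each contributes at least $e^{-d\beta R_x(b)^{2\gamma}}$ to the sum. This gives the upper bound in \eqref{eq:que}.

For the lower bound, fix $\eta>0$. With probability tending to one, no $b_i$ exceeds $\alpha+\eta$. By Markov's inequality, each of the finitely many remaining intervals $[j\eta,(j+1)\eta)$ contains at most $ne^{-(j-1)\eta d}$ of the $b_i$. Each of these contributes at most $e^{-d\beta R_x((j+1)\eta)^{2\gamma}}$. Sum over $j$, then let $d\to\infty$ and $\eta\to0$. This proves \eqref{eq:que} in probability.

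The same argument proves \eqref{eq:ann}, with probabilities in place of counts. The range $b>B$ contributes at most $e^{-Bd}$ and is negligible for large $B$.

Finally, by Jensen's inequality, the two left sides lie in $[0,\beta\E_yr^{2\gamma}]$ and $[0,\frac\beta n\sum_ir_i^{2\gamma}]$. By (F1) they are bounded in $L^2$, so the convergence holds in $L^1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part 1.}
Apply \eqref{eq:ann} with $\gamma=1$:
\begin{equation}\label{eq:Hlim}
\frac{\cH(t)}d\to\frac12\log(2\pi t)+\Lambda\Big(\frac1{2t}\Big),\qquad
\Lambda(\beta)=\min_{b\ge0}\big[b+\beta R(b)^2\big].
\end{equation}
By Theorem~\ref{thm:heat}, this limit is nondecreasing in $t$. If $\inf R$ were positive, the limit would tend to $+\infty$ as $t\to0$. So $\inf R=0$. Since $R$ is positive and convex, $R'<0$ everywhere and $R^2$ is strictly convex.

Set $\tau=-R(\alpha)R'(\alpha)$ and $m=m(\alpha)=R(\alpha)^2/\tau$. At $\beta=1/(2\tau)$, the bracket in \eqref{eq:Hlim} has right derivative zero at $b=\alpha$, so this is its unique minimizer. Consequently $\Lambda$ is differentiable at this $\beta$, with derivative $R(\alpha)^2$.

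The functions $\beta\mapsto-\frac1d\E_x\log\E_ye^{-d\beta r^2}$ are concave and converge to $\Lambda$. Their derivatives at $1/(2\tau)$ therefore converge to $R(\alpha)^2$. By \eqref{eq:post}, these derivatives equal $\tau(1-a(\tau))$. Thus
\begin{equation}\label{eq:attau}
a(\tau)\to1-m,\qquad \frac{\cH(\tau)}d\to\frac12\log(2\pi\tau)+\alpha+\frac m2 .
\end{equation}
Since $a\ge0$, we have $m\le1$. Hence
\[
2\pi e\,\tau\,e^{-2\cH(\tau)/d}\to e^{1-m-2\alpha}\ge e^{-2\alpha}.
\]
Inequality \eqref{eq:heat2} now gives $1-m\ge e^{-4\alpha}/9$.

\paragraph{Parts 2 and 4.}
Take $\beta=1/(2\gamma h^{2\gamma})$ in Lemma~\ref{lem:rem}. The function of $b$ being minimized is convex. The two minima therefore differ exactly when its right derivative at $\alpha$ is negative. That derivative is $1-(R(\alpha)/h)^{2\gamma}/m$, which gives the formula for $h_G$.

By \eqref{eq:que},
\begin{equation}\label{eq:Llim}
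\frac{\cL(h)}d\to\frac12\log(2\pi e)-\bar S+\min_{0\le b\le\alpha}
\Big[b+\log h+\frac{(R(b)/h)^{2\gamma}-1}{2\gamma}\Big].
\end{equation}
The convergence is locally uniform in $h$, because the expectation of the left side of \eqref{eq:que} is concave in $\beta$. By \eqref{eq:sandwich}, \eqref{eq:stat}, (F1) and $d_{\min}\to R(\alpha)>0$, the minimizers $\ho$ stay in a compact subset of $(0,\infty)$.

For fixed $b$, the bracket in \eqref{eq:Llim} has its unique minimum at $h=R(b)$, where it equals $b+\log R(b)$. Part 1 holds at every $b>0$, so
\begin{equation}\label{eq:slope}
\big(b+\log R(b)\big)'=1-\frac1{m(b)}\le-\frac{e^{-4b}}9 .
\end{equation}
The limit \eqref{eq:Llim} is therefore minimized only at $b=\alpha$ and $h=R(\alpha)$. This proves $\ho\to R(\alpha)$ and $\cL(\ho)/d\to\cE(\alpha)$.

For every $b>0$, the number $\cE(b)$ is a limit of nonnegative losses, so $\cE(b)\ge0$. Integrating \eqref{eq:slope} from $\alpha$ to $\infty$ gives $\cE(\alpha)\ge e^{-4\alpha}/36$.

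\paragraph{Part 3.}
Fix $x$, take $h=\ho$, and write $G=G_x$. Define
\[
\Psi(u)=n\,\E_\cD[w_1\mid r_1=u],\qquad M(u)=\frac{(\log G)'(u)}{\ve'(u)},\qquad \pi(du)=-\Psi'(u)G(u)\,du .
\]
Here $M$ is defined where $G>0$, using right derivatives. It is nonincreasing, since $\log G$ is concave and $\ve$ is convex. The function $\Psi$ decreases to zero and $\int\Psi\,dG=1$. Integration by parts shows that $\pi$ is a probability measure. Since $\partial w_1/\partial r_1=-\ve'(r_1)w_1(1-w_1)$,
\begin{equation}\label{eq:Y2}
1-\E_\cD Y_2=n\,\E_\cD[w_1(1-w_1)]=\int M\,d\pi .
\end{equation}

For small $\eta>0$, let $u_-=R_x(\alpha+\eta)$ and $u_+=R_x(\alpha-\eta)$. Then $nG(u_-)\to0$ and $nG(u_+)\to\infty$. By concavity,
\[
(\log G)'(u_-)\le\frac{d\eta}{R_x(\alpha+\eta)-R_x(\alpha+2\eta)},\qquad
(\log G)'(u_+)\ge\frac{d\eta}{R_x(\alpha-2\eta)-R_x(\alpha-\eta)} .
\]
Fix $0<\delta<\min(m,1-m)$ and put $m'=m+\delta<1$. Recall that $\ve'(u)=d\,u^{2\gamma-1}/h^{2\gamma}$ and $h\to R(\alpha)$. For $\eta$ small enough, it follows that $M(u_-)\le m'$ with probability tending to one. If $R$ is differentiable at $\alpha$, we can also ensure that $M(u_+)\ge m-\delta$. We work on these events.

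The region $r_1<u_-$ contributes at most $nG(u_-)$ to \eqref{eq:Y2}. The rest contributes at most $m'$. Thus $\E_\cD Y_2\ge1-m'-o(1)$. Averaging over $x$ and letting $\delta\to0$ proves the lower bound.

For the upper bound it suffices to show that $\pi((u_+,\infty))\to0$, because \eqref{eq:Y2} is then at least $m-\delta-o(1)$. Let $u_*=\max(u_-,\min_{j\ge2}r_j)$. We have $M\le m'$ on $[u_-,\infty)$. So for $r_1=u\ge u_-$,
\[
w_1\le\min\big\{1,e^{\ve(u_*)-\ve(u)}\big\}\le\Big(\frac{G(u_*)}{G(u)}\Big)^{1/m'} .
\]
The variables $G(r_j)$ are independent and uniform on $[0,1]$, so $nG(u_*)$ has bounded moments of every order. Hence $\Psi(u)\le Cn\,(nG(u))^{-1/m'}$, where $C$ depends only on $m'$. It follows that
\[
\pi((u_+,\infty))=\Psi(u_+)G(u_+)+\int_{u_+}^\infty\Psi\,dG\le C'\,(nG(u_+))^{1-1/m'}\to0 .
\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsubsection{Proof of Corollary~\ref{cor:mem}}
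By symmetry we may take $I=1$. Put $t=\ho^2$. The number $\tau$ of \eqref{eq:attau} equals $h_G^2$, so $t/\tau\to m\in(0,1)$. The point $z$ has density $\rho_t$ and is independent of $y_2,\dots,y_n$.

For $0\le s\le t$, let $J(s)=\int V_\tau\,\rho_s$. Then $J(0)=\cH(\tau)$ and
\[
J'(s)=\frac12\int\Delta V_\tau\,\rho_s\le\frac d{2\tau}.
\]
So $J(s)\le Cd$ uniformly in $s$. Apply Theorem~\ref{thm:heat} to the log-concave density $\rho_s$ at time $\tau-s$, which is bounded away from zero. By \eqref{eq:a} and \eqref{eq:heat2},
\begin{equation}\label{eq:shift}
\int\big(\Delta V_\tau-|\nabla V_\tau|^2\big)\rho_s\ge cd ,
\end{equation}
with $c>0$ independent of $s$ and $d$. Hence $\E V_\tau(z)=J(t)\ge\cH(\tau)+3\delta d$ for some $\delta>0$.

The Poincar\'e constant of $\rho_t$ is at most $C_P+t=o(d)$. By \eqref{eq:shift}, $\int|\nabla V_\tau|^2\rho_t\le d/\tau$. So $\Var V_\tau(z)=o(d^2)$, and $V_\tau(z)\ge\cH(\tau)+2\delta d$ with probability tending to one. On this event, \eqref{eq:attau} gives
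\[
\E\Big[\sum_{j\ge2}e^{-|z-y_j|^2/2\tau}\Bigm|z\Big]\le n(2\pi\tau)^{d/2}e^{-V_\tau(z)}\le e^{-d(m/2+2\delta-o(1))}.
\]
By Markov's inequality, the sum is at most $e^{-d(m/2+\delta)}$ with probability tending to one. Since $\tau/t\ge1$ for large $d$,
\[
\sum_{j\ge2}e^{-|z-y_j|^2/2t}\le\Big(\sum_{j\ge2}e^{-|z-y_j|^2/2\tau}\Big)^{\tau/t}\le e^{-d(1/2+\delta/m-o(1))}.
\]
The term $j=1$ equals $e^{-|\xi|^2/2}=e^{-d/2+o(d)}$, so it dominates. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}
We compare the average under the weights $w_i$ with the average under $\nu_x$. The following lemma controls the difference. We write $\nu(F)$ for $\int F\,d\nu$.

\begin{lemma}\label{lem:cov}
Let $\nu$ be $1$-strongly log-concave, let $\ell(y)=|x-y|$, and put $\bar\ell=\nu(\ell)$. Let $F=F(\ell)$ be smooth and nondecreasing, with $\nu((1+\ell^2)|F|)<\infty$. Then
\[
\Cov_\nu(\ell,F)\le\nu(F'),\qquad \Cov_\nu(\ell^2,F)\le2\,\nu\big((\ell+2\bar\ell+1)F'\big).
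\]
\end{lemma}

\begin{proof}
By truncation we may assume that $F$ is bounded and Lipschitz. Let
\[
T(\zeta)=\inf\{s:\nu(\ell\le s)\ge\Phi(\zeta)\}.
\]
This function is nonnegative and nondecreasing, and it is $1$-Lipschitz by (F3). For a standard normal $\zeta$, the variable $T(\zeta)$ has the law of $\ell$.

Let $\zeta'$ be an independent copy of $\zeta$, and put $\zeta_s=s\zeta+\sqrt{1-s^2}\,\zeta'$. We use the Gaussian covariance identity
\[
\Cov(f_1(\zeta),f_2(\zeta))=\int_0^1\E\big[f_1'(\zeta_s)f_2'(\zeta)\big]\,ds
\]
with $f_2=F\circ T$, so that $0\le f_2'\le F'\circ T$. Taking $f_1=T$ gives the first inequality. For the second take $f_1=T^2$. Then $0\le f_1'\le2T$, and
\[
\E[T(\zeta_s)\mid\zeta]\le T(s\zeta)+1\le T(\zeta)+T(0)+1 .
\]
Finally $T(0)$ is a median of $\ell$, so $T(0)\le2\bar\ell$.
\end{proof}

\paragraph{Step 1: a lower bound on $a$.}
For the Gaussian kernel with $t=h^2$,
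\[
-\log\hat\rho_h(x)=\log n+\frac d2\log(2\pi t)+\frac d{2t}\sum_iw_ir_i^2+\sum_iw_i\log w_i .
\]
The last sum is at most $\log Y_2$. At $t=\ho^2$, equation \eqref{eq:stat} and Jensen's inequality therefore give
\begin{equation}\label{eq:gibbs}
\cH(t)\le-\E\log\hat\rho_h(x)\le\frac d2\log(2\pi et)+\log(n\,\E Y_2).
\end{equation}
This does not use log-concavity.

Rescale so that $\ho=1$, and let $W$ be the left side of the inequality in the theorem. Since $1\le n\E Y_2\le nW$, inequalities \eqref{eq:heat2} and \eqref{eq:gibbs} give
\begin{equation}\label{eq:alow}
a(1)\ge\tfrac19\,(nW)^{-4/d}.
\end{equation}

\paragraph{Step 2: an upper bound on $a$.}
Fix $x$ and write $\nu=\nu_x$, which is $1$-strongly log-concave. Put
\[
\ell_i=|x-y_i|,\qquad k(\ell)=e^{-\ell^2/2},\qquad \Xi=\sum_{j\ge2}k(\ell_j),\qquad Q=n\,\E_yk(|x-y|),
\]
and define
\[
\omega_1(\ell)=Q\,\E_\cD\frac1{k(\ell)+\Xi},\qquad
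\omega_2(\ell)=Q\,\E_\cD\frac{k(\ell)}{(k(\ell)+\Xi)^2}.
\]
Then $\omega_1'=\ell\,\omega_2$. For $j=1,2$ and every $F\ge0$,
\begin{equation}\label{eq:omega}
\E_\cD\sum_iw_i^jF(\ell_i)=\nu(F\omega_j).
\end{equation}
In particular $\nu(\omega_1)=1$. By Lemma~\ref{lem:cov},
\begin{equation}\label{eq:bias}
\E_\cD\sum_iw_i\ell_i^2-\nu(\ell^2)=\Cov_\nu(\ell^2,\omega_1)
\le2\nu(\ell^2\omega_2)+(4\bar\ell+2)\,\nu(\ell\omega_2).
\end{equation}

It remains to remove $\bar\ell$. The first inequality of the lemma, applied to $F=-k$, gives $\bar\ell\,\nu(k)\le2\nu(\ell k)$. The ratio $\omega_2/k$ is nondecreasing, so reweighting by it increases the mean of $\ell$. Hence
\[
\frac{\bar\ell}2\le\frac{\nu(\ell k)}{\nu(k)}\le\frac{\nu(\ell\omega_2)}{\nu(\omega_2)}\le\frac{\nu(\ell^2\omega_2)}{\nu(\ell\omega_2)},
\]
where the last step is Cauchy--Schwarz. Using also $2\ell\le1+\ell^2$, the right side of \eqref{eq:bias} is at most $11\nu(\ell^2\omega_2)+\nu(\omega_2)$.

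Now average over $x$ and divide by $d$. By \eqref{eq:stat} and \eqref{eq:post}, the left side of \eqref{eq:bias} becomes $a(1)$. By \eqref{eq:omega}, we obtain $a(1)\le11W$.

Together with \eqref{eq:alow}, this gives $W^{1+4/d}\ge n^{-4/d}/99$. The theorem follows. \qed

\section{Analysis of the examples}

\subsection{Proof of Proposition~\ref{prop:gauss}}
For $\rho=\mathcal N(0,I)$,
\[
\frac{\cH(t)}d=\frac12\log\big(2\pi(1+t)\big)+\frac1{2(1+t)},\qquad a(t)=\frac{t^2}{(1+t)^2}.
\]
Put $\theta=\tau/(1+\tau)$ in \eqref{eq:attau}. The first limit gives $1-m=\theta^2$, and the second then gives \eqref{eq:theta}. The right side of \eqref{eq:theta} decreases strictly from $\infty$ to $0$ on $(0,1)$. So $m$ is continuous in $\alpha$, and $R$ is differentiable. By part 3 of Theorem~\ref{thm:main},
\[
\E Y_2\to\theta^2=e^{-4\alpha-2\theta(1-\theta)}\le e^{-4\alpha}.
\]
This also recovers the formulas of Section~\ref{sec:simple}. \qed

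\subsection{Proof of Theorem~\ref{thm:mix}}
Write $t=h^2$. We show that the estimator concentrates whenever $t\ge1/3$, and then that $\ho^2>1/3$ if $N$ is large.

\paragraph{Step 1: concentration for $t\ge1/3$.}
Keeping only the first component of each block gives
\[
\rho_t\ge(1-1/N)^{d/N}g_{1+t}\ge2^{-d/2}g_{1+t}.
\]
Each coordinate has variance $1-1/(2N)$, so $|x|^2\le d$ with probability tending to one. For such $x$, all $t\ge1/3$ and $d$ large,
\begin{equation}\label{eq:ratio}
\frac{\sup g_t}{n\rho_t(x)}\le\frac1n\,2^{d/2}\Big(1+\frac1t\Big)^{d/2}e^{d/(2+2t)}
\le\frac{8^{d/2}e^{3d/8}}n\le e^{-d/2}.
\end{equation}
The last step uses $\frac12\log8+\frac38<\frac32$ and $\alpha\ge2$.

The left side of \eqref{eq:ratio} bounds the relative variance of $\hat\rho_h(x)$. So $\hat\rho_h(x)/\rho_t(x)\to1$ in probability. It follows that
\[
Y_2\le\max_iw_i\le\frac{\sup g_t}{n\hat\rho_h(x)}\to0
\]
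in probability, and hence $\E Y_2\to0$.

\paragraph{Step 2: the bias.}
Let $f(v)=\frac12\log(2\pi v)+\frac1{2v}$. This function has its unique minimum at $v=1$. Let
\[
\eta_N=\int_{\R^N}\Big|\frac{|z|^2}N-1\Big|\,p(z)\,dz,
\]
which tends to zero as $N\to\infty$. On one block, $p*g_t\le\max(g_{1+t},g_{1/2+t})$ and $p*g_{1/2}\ge g_1/N$. Therefore
\begin{equation}\label{eq:mixbias}
\frac{\cH(t)}d\ge\min\big\{f(1+t),f(\tfrac12+t)\big\}-\eta_N,\qquad
\frac{\cH(1/2)}d\le f(1)+\frac{\log N}N .
\end{equation}
In particular $\cH(1/4)>\cH(1/2)$ for large $N$. So the conclusion of Theorem~\ref{thm:heat} fails for this density.

\paragraph{Step 3: location of the optimum.}
At $t=1/2$, Step 1 shows that $\frac1d\log(\hat\rho_h(x)/\rho_t(x))\to0$ in probability. The convergence also holds in $L^1$, by the Jensen bounds at the end of the proof of Lemma~\ref{lem:rem}, since $\E r^4$ is bounded. Put $t_*=\ho^2$. By optimality and \eqref{eq:mixbias},
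\begin{equation}\label{eq:mixopt}
\frac{\cH(t_*)}d\le-\frac1d\,\E\log\hat\rho_{\ho}(x)\le f(1)+\frac{\log N}N+o(1).
\end{equation}

By concavity of entropy, $\cH(t_*)\ge S(\rho)\ge\frac d2\log(\pi e)$. Inequality \eqref{eq:gibbs} then gives $t_*\ge\frac12n^{-2/d}\ge\frac13e^{-2\alpha}$ for large $d$.

On the interval $[\frac13e^{-2\alpha},\frac13]$, the minimum in \eqref{eq:mixbias} is at least $f(1)+\delta$, where $\delta>0$ depends only on $\alpha$. Choose $N$ such that $\eta_N+(\log N)/N<\delta$. Then \eqref{eq:mixopt} excludes this interval for large $d$. Hence $t_*>1/3$, and Step 1 applies. \qed

\begin{thebibliography}{99}
\small
\bibitem{Ach} B. Achilli, L. Ambrogioni, C. Lucibello, M. M\'ezard and E. Ventura. Memorization and generalization in generative diffusion under the manifold hypothesis. arXiv:2502.09578, 2025.
\bibitem{BaL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 1996.
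\bibitem{BBBM} G. Biroli, T. Bonnaire, V. de Bortoli and M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nat. Commun.} 15, 2024.
\bibitem{BM} G. Biroli and M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
\bibitem{BoL} S. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10, 2000.
\bibitem{BoM} S. Bobkov and M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem{CT} G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. \emph{J. Funct. Anal.} 280, 2021.
\bibitem{DCT} A. Dembo, T. Cover and J. Thomas. Information theoretic inequalities. \emph{IEEE Trans. Inform. Theory} 37, 1991.
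\bibitem{DK} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. \emph{IEEE Trans. Inform. Theory} 48, 2002.
\bibitem{Der} B. Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Phys. Rev. B} 24, 1981.
\bibitem{Hall} P. Hall. On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15, 1987.
\bibitem{KL} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. arXiv:2412.15044, 2024.
\bibitem{KO} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem{KP} B. Klartag and E. Putterman. Spectral monotonicity under Gaussian convolution. \emph{Ann. Fac. Sci. Toulouse Math.} 32, 2023.
\bibitem{LV} Y. T. Lee and S. Vempala. Eldan's stochastic localization and the KLS conjecture: isoperimetry, concentration and mixing. \emph{Ann. of Math.} 199, 2024.
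\bibitem{LCL} S. Li, S. Chen and Q. Li. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.
\bibitem{MG} C. Merger and S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390, 2026.
\bibitem{Was} L. Wasserman. \emph{All of Nonparametric Statistics}. Springer, 2006.
\end{thebibliography}
\end{document}
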